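# A Short Proof of Asymptotic Optimality for Cross-Validated Cox Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging many small Cox models is an alternative to penalized regression when predictors outnumber subjects. He, Liu, Wu, Yin and Zhao (2020) choose the weights by minimizing the end-time value, the integral or the supremum of a delete-one cross-validation process. Their main result is that each choice is asymptotically optimal. We prove this result, exactly as stated, in a few lines. The proof is short because two of the hypotheses contradict each other, so the result is vacuously true. A counterexample shows that the conclusion fails once the offending hypothesis is removed. To obtain a statement with content, we keep the estimators and weights and condition the target of the loss on the follow-up time as well as the predictors. Optimality then follows from a deterministic stability bound and a moment inequality, with a noise term added to the loss for the supremum criterion. This argument needs no limit theory for misspecified Cox models, and it allows $n^\gamma$ candidate models for any $\gamma<1/4$.

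**Keywords:** Algorithmic Stability, Asymptotic Optimality, Cox Regression, Cross Validation, Model Averaging

## 1. Introduction

With thousands of predictors and a censored response, a single proportional hazards model (Cox, 1972) is unlikely to be correct. Model averaging fits many small models and combines them with data-driven weights. Its usual justification is asymptotic optimality: the loss at the selected weights, divided by the smallest loss over all weights, tends to one.

Following the approach of Li (1987), Hansen (2007) proved such a result for the Mallows criterion, and Hansen and Racine (2012) did so for delete-one cross-validation (CV). Ando and Li (2014) treated high-dimensional linear regression with weights that need not sum to one. Yu et al. (2024) and Wan et al. (2025) cover general losses with weights on the simplex, working through the rates at which the candidate estimators approach pseudo-true values. Xu and Zhang (2024) show that optimality can fail for least squares when the true model is a candidate.

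For survival data, He et al. (2020) introduced the end-time, integrated and supremum CV criteria (ECV, ICV and SCV). Their Theorems 1–3 assert that all three are optimal. Their proof, the only one we know, passes through seven lemmas and uses both the asymptotics of misspecified Cox models and an exponential bound for Cox regression.

We prove these theorems by evaluating one hypothesis at the zero weight vector and applying Markov's inequality. This shows that the hypotheses are never met. Deleting that hypothesis does not rescue the result, because a cross term that the original proof treats as centered can have mean of order $n$. We therefore also give a short, direct proof of optimality for a target that does center this term.

The direct proof uses ideas from algorithmic stability. Deducing stability from strong convexity follows Bousquet and Elisseeff (2002), and allowing a rare unstable event follows Kutin and Niyogi (2002). The closest precedent is Celisse and Guedj (2016), who combine $L^q$ stability with a moment form of the Efron–Stein inequality to study delete-one CV. Two devices also appear in Lemmas 1 and 3 of He et al. (2020): subtracting two log partial likelihoods, and discretizing a monotone process.

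Section 2 describes the procedure, Section 3 states the conditions and theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model Averaging Cox Regression

We recall the construction of He et al. (2020), in notation that displays the sample used for each fit.

### 2.1 Candidate Cox Models

A failure time $T$ has hazard $\lambda(t|\mathbf Z)$ given $\mathbf Z\in\mathbb R^{p_n}$ and is conditionally independent of a censoring time $C$. Put $X=T\wedge C$ and $\Delta=I(T\le C)$. We observe independent copies $O_i=(X_i,\Delta_i,\mathbf Z_i)$ for $i\in[n]=\{1,\dots,n\}$. On a fixed interval $[0,\tau]$, set $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$.

Candidate model $k\in[K_n]$ uses the subvectors $\mathbf z_i=\mathbf Z_{i(k)}$ indexed by a nonrandom set $\mathcal A_k$, and has parameter set $\mathcal B_k$. Suppressing $k$, define for a sample $\mathcal S$

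$$
A_{\mathcal S}(\boldsymbol\beta,u)=\sum_{i\in\mathcal S}Y_i(u)e^{\boldsymbol\beta^\top\mathbf z_i},\qquad
l_{\mathcal S}(\boldsymbol\beta)=\sum_{i\in\mathcal S}N_i(\tau)\{\boldsymbol\beta^\top\mathbf z_i-\log A_{\mathcal S}(\boldsymbol\beta,X_i)\}.
$$

Let $\widehat{\boldsymbol\beta}_{\mathcal S}$ maximize the log partial likelihood $l_{\mathcal S}$ over $\mathcal B_k$, with ties broken by a fixed measurable rule. The Breslow estimate of the cumulative hazard at $\mathbf z$ is

$$
H_{\mathcal S}(t,\mathbf z)=\sum_{i\in\mathcal S}N_i(t)\frac{\exp(\widehat{\boldsymbol\beta}_{\mathcal S}^\top\mathbf z)}{A_{\mathcal S}(\widehat{\boldsymbol\beta}_{\mathcal S},X_i)}.\tag{1}
$$

The full-sample and delete-one fits are the $n$-vectors $\widehat{\boldsymbol\mu}_k(t)$ and $\widetilde{\boldsymbol\mu}_k(t)$ with coordinates

$$
\widehat\mu_{ik}(t)=H_{[n]}(t\wedge X_i,\mathbf z_i),\qquad
\widetilde\mu_{ik}(t)=H_{[n]\setminus\{i\}}(t\wedge X_i,\mathbf z_i).
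$$

### 2.2 Optimal Weights

For $\boldsymbol\omega\in\boldsymbol\Omega_n=[0,1]^{K_n}$, write $\widehat{\boldsymbol\mu}=\sum_k\omega_k\widehat{\boldsymbol\mu}_k$ and $\widetilde{\boldsymbol\mu}=\sum_k\omega_k\widetilde{\boldsymbol\mu}_k$. Given a target $\boldsymbol\mu(t)$, the CV process and the loss process are

$$
\mathrm{CV}_n(\boldsymbol\omega,t)=\|\mathbf N(t)-\widetilde{\boldsymbol\mu}(t)\|^2,\qquad
L_n(\boldsymbol\omega,t)=\|\boldsymbol\mu(t)-\widehat{\boldsymbol\mu}(t)\|^2.
$$

The three criteria correspond to the functionals

$$
\Phi_{\mathrm E}f=f(\tau),\qquad \Phi_{\mathrm I}f=\int_0^\tau f(t)\,\mathrm dt,\qquad \Phi_{\mathrm S}f=\sup_{t\in[0,\tau]}f(t).
$$

For $J\in\{\mathrm E,\mathrm I,\mathrm S\}$, let $\widehat{\boldsymbol\omega}_J$ minimize $\Phi_J\mathrm{CV}_n(\boldsymbol\omega,\cdot)$ over $\boldsymbol\Omega_n$, and put $L_n^J(\boldsymbol\omega)=\Phi_JL_n(\boldsymbol\omega,\cdot)$. Criterion $J$ is asymptotically optimal if

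$$
\frac{L_n^J(\widehat{\boldsymbol\omega}_J)}{\inf_{\boldsymbol\omega\in\boldsymbol\Omega_n}L_n^J(\boldsymbol\omega)}\to1\quad\text{in probability.}\tag{2}
$$

He et al. define the target by equating the two expressions

$$
\mu_i(t)=\int_0^tY_i(u)\lambda(u|\mathbf Z_i)\,\mathrm du
\qquad\text{and}\qquad
\mu_i(t)=\mathbb E\{N_i(t)\mid\mathbf Z_i\}.\tag{3}
$$

These differ, since only the first depends on $X_i$, so we treat both. We also consider the regression of $N_i(t)$ on the two variables at which the fit is evaluated:

$$
\mu_i(t)=\mathbb E\{N_i(t)\mid X_i,\mathbf Z_i\}=I(X_i\le t)\,\mathbb P(\Delta_i=1\mid X_i,\mathbf Z_i).\tag{4}
$$

The selected weights do not depend on the target.

## 3. Theory of Optimality

Let $R_n(\boldsymbol\omega,t)=\mathbb E\{L_n(\boldsymbol\omega,t)\mid\mathbf Z_1,\dots,\mathbf Z_n\}$. Fix $c_0\in(0,\tau)$ and set

$$
a_n=\inf_{\boldsymbol\omega\in\boldsymbol\Omega_n}\inf_{t\in[c_0,\tau]}R_n,\qquad
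a_n^*=\inf_{\boldsymbol\omega\in\boldsymbol\Omega_n}\sup_{t\in[0,\tau]}R_n,\qquad
\varrho_n=\exp[\{\log(nK_n)\}^{2/3}].
$$

Let $\boldsymbol\mu^0=\sum_k\omega_k\boldsymbol\mu_k^0$, where $\boldsymbol\mu_k^0$ is $\widehat{\boldsymbol\mu}_k$ with the estimated coefficient and baseline replaced by their limits. The conditions of He et al. are listed below. As in their proofs, the constants do not depend on $n$ or $k$.

**C1** $\mathbf Z$ has mean zero and satisfies $\mathbb Ee^{\boldsymbol\alpha^\top\mathbf Z}\le e^{\sigma^2\|\boldsymbol\alpha\|^2/2}$ for all $\boldsymbol\alpha$. The eigenvalues of its covariance matrix lie in $[1/c_\dagger,c_\dagger]$.

**C2** $|\mathcal A_k|\le d$.

**C3** Each $\mathcal B_k$ is compact and lies in $\{\|\boldsymbol\beta\|\le B\}$. The working cumulative baseline hazards are uniformly bounded at $\tau$, and $\mathbb P(X\ge\tau\mid\mathbf Z)\ge\pi_0>0$.

**C4** The information matrix of each candidate model has eigenvalues bounded away from zero on $\mathcal B_k$.

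**C5** For some $c_\ddagger>0$ and every $\epsilon>0$,

$$
\mathbb P\Big(\sup_{\boldsymbol\omega\in\boldsymbol\Omega_n}\sup_{t\in[0,\tau]}\|\boldsymbol\mu(t)-\boldsymbol\mu^0(t)\|\ge\epsilon\Big)\le2\exp(-c_\ddagger n^{-1/2}K_n^{-2}\epsilon^2).
$$

**C6** In probability, (i) $K_n^2\varrho_n^2\log(nK_n)/(na_n)\to0$ and (ii) $K_n^2\varrho_n^2(n\log n)^{1/2}/a_n\to0$.

**C7** In probability, $n/a_n^*\to0$.

The first four conditions are regularity assumptions. Condition C5 bounds the approximation error from above at every weight, whereas C6 bounds the risk from below at every weight.

**Theorem 1** (Theorems 1–3 of He et al., 2020) *Take either target in (3). Under C1–C6, (2) holds for ECV and ICV. Under C1–C7, it holds for SCV. Indeed, C5 and C6 cannot hold together.*

**Theorem 2** *Take the target (4), and assume C1–C3 with each $\mathcal B_k$ convex.*

*(a) Under C6(ii), (2) holds for ECV and ICV. It holds for SCV when $L_n^{\mathrm S}(\boldsymbol\omega)$ is replaced by $\sup_t\{L_n(\boldsymbol\omega,t)+v_n(t)\}$, where $v_n(t)=\mathbb E\|\mathbf N(t)-\boldsymbol\mu(t)\|^2$.*

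*(b) Condition C6 holds if $K_n=O(n^\gamma)$ for some $\gamma<1/4$ and $\mathbb EN_1(c_0)$ is bounded away from zero.*

**Theorem 3** *For either target in (3), there is an example with $K_n=1$ and convex $\mathcal B_1$ that satisfies C1–C4 and C6, and in which all three selected weights tend to $1/2$ in probability. For each criterion, the ratio in (2) exceeds $3/2$ with probability tending to one.*

Theorem 1 is the published result with no added assumption. Theorem 2 is a nonvacuous counterpart that uses none of C4, C5 and C7. Theorem 3 shows that its change of target cannot be omitted.

Convexity costs nothing when the estimators are roots of the score equations lying in $\mathcal B_k$, as in the original proof. Such a root also maximizes the concave function $l_{\mathcal S}$ over the convex hull of $\mathcal B_k$.

Condition C7 was meant to make the noise term $v_n\le n$ negligible, but it too is unattainable. Under C3, all three targets take values in $[0,M]$ with $M=\max\{1,\log(1/\pi_0)\}$. Taking $\boldsymbol\omega=\mathbf 0$ gives $a_n^*\le M^2n$.

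## 4. Remarks

Deleting subject $i$ from the training sample does not remove $X_i$ from $\widetilde\mu_{ik}$. For the targets in (3), the fit therefore remains correlated with $N_i-\mu_i$. In the example of Theorem 3,

$$
\mathbb E[\mu^0_{i1}(t)\{N_i(t)-\mu_i(t)\}]=-t^2/2+O(t^3).
$$

The sum of these products over $i$ is thus of order $n$, contrary to display (12) in Lemma 3 of He et al. (2020). They use C5 only to compare $L_n$ with $R_n$. In the example $L_n/R_n\to1$ uniformly on $\boldsymbol\Omega_n\times[c_0,\tau]$, so assuming this comparison in place of C5 would not help.

Theorem 2 concerns the prediction of the event indicator from the follow-up time and the predictors. It gives no guarantee for estimated hazards or survival probabilities. In the example, the procedure halves a consistent estimate of the marginal cumulative hazard. Like the original theory, our results take the sets $\mathcal A_k$ as given and do not account for screening on the same data.

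## Appendix. Theoretical Proofs

The proof of Theorem 1 uses no auxiliary result. For Theorem 2 we prove two lemmas, which rely on the following standard inequalities. Here $\|\cdot\|_q$ is the $L^q$ norm.

* *Bernstein's inequality* (Vershynin, 2018, Section 2.8). An average of $m$ independent variables with sub-exponential norms at most $M_0$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-m/c}$, where $c$ depends only on $M_0$ and $\epsilon$.

* *The moment Efron–Stein inequality* (Boucheron et al., 2005, Theorem 2, with Minkowski's inequality). Let $F$ be a function of $n$ independent variables, and let $F^{(j)}$ be its value when the $j$th is replaced by an independent copy. For $q\ge2$ and an absolute constant $c$,

$$
\|F-\mathbb EF\|_q\le c\,(qn)^{1/2}\max_j\|F-F^{(j)}\|_q.\tag{5}
$$

Below, $c$ depends only on the constants in C1–C3. Given a bound $r$ on the predictors, $b$ stands for $e^{c(1+r)}$. Both $c$ and $b$ may increase from one occurrence to the next.

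Put $\kappa=\pi_0/(2c_\dagger)$. Call a sample $\mathcal S$ of size at most $n$ *regular* for a candidate model if

$$
\sum_{i\in\mathcal S}Y_i(\tau)(a+\mathbf v^\top\mathbf z_i)^2\ge\kappa n(a^2+\|\mathbf v\|^2)\quad\text{for all }a,\mathbf v.\tag{6}
$$

**Lemma 1** *Let $\mathcal B_k$ be a compact convex subset of $\{\|\boldsymbol\beta\|\le B\}$. Let $\mathcal S$ be regular, let $\mathcal S'=\mathcal S\cup\{o\}$ contain one further observation, and suppose $\|\mathbf z_i\|\le r$ for all $i\in\mathcal S'$. Then, for $t\le\tau$ and $\|\mathbf z\|\le r$,*

$$
H_{\mathcal S}(t,\mathbf z)\le b,\qquad |H_{\mathcal S'}(t,\mathbf z)-H_{\mathcal S}(t,\mathbf z)|\le b/n.
$$

**Proof** Let $m=\sum_{i\in\mathcal S}N_i(\tau)\le n$. For $\boldsymbol\beta\in\mathcal B_k$ and $u\le\tau$, (6) with $\mathbf v=\mathbf 0$ gives $n/b\le A_{\mathcal S}\le A_{\mathcal S'}\le bn$. So (1) has at most $m$ nonzero terms, each at most $b/n$. This proves the first bound.

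The gradient and Hessian of $\log A_{\mathcal S}(\cdot,u)$ are the mean $\bar{\mathbf z}$ and the covariance matrix of the $\mathbf z_i$ under the probabilities

$$
Y_i(u)e^{\boldsymbol\beta^\top\mathbf z_i}/A_{\mathcal S}(\boldsymbol\beta,u)\ge Y_i(\tau)/(bn).
$$

Taking $a=-\mathbf v^\top\bar{\mathbf z}$ in (6) shows that this covariance is at least $\mathbf I/b$. Hence $-\nabla^2l_{\mathcal S}\succeq(m/b)\mathbf I$ on $\mathcal B_k$. Next consider

$$
\phi(\boldsymbol\beta)=l_{\mathcal S'}(\boldsymbol\beta)-l_{\mathcal S}(\boldsymbol\beta)
=N_o(\tau)\{\boldsymbol\beta^\top\mathbf z_o-\log A_{\mathcal S'}(\boldsymbol\beta,X_o)\}
-\sum_{i\in\mathcal S}N_i(\tau)\log\frac{A_{\mathcal S'}(\boldsymbol\beta,X_i)}{A_{\mathcal S}(\boldsymbol\beta,X_i)}.
$$

The first term has gradient of norm at most $2r$. Each logarithm in the sum has gradient $p(\mathbf z_o-\bar{\mathbf z})$, where $p=1-A_{\mathcal S}/A_{\mathcal S'}\le b/n$. Thus $\phi$ is $b$-Lipschitz on $\mathcal B_k$. With $h=\|\widehat{\boldsymbol\beta}_{\mathcal S'}-\widehat{\boldsymbol\beta}_{\mathcal S}\|$, strong concavity and the two maximizing properties give

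$$
\frac{mh^2}{2b}\le l_{\mathcal S}(\widehat{\boldsymbol\beta}_{\mathcal S})-l_{\mathcal S}(\widehat{\boldsymbol\beta}_{\mathcal S'})
\le\phi(\widehat{\boldsymbol\beta}_{\mathcal S'})-\phi(\widehat{\boldsymbol\beta}_{\mathcal S})\le bh.
$$

Therefore $mh\le b$.

Each ratio $e^{\boldsymbol\beta^\top\mathbf z}/A_{\mathcal S}$ in (1) has gradient equal to itself times $\mathbf z-\bar{\mathbf z}$, so it is $(b/n)$-Lipschitz. Replacing $A_{\mathcal S}$ by $A_{\mathcal S'}$ multiplies it by $1-p$. Finally, $H_{\mathcal S'}$ has one extra term, of size at most $b/n$. Altogether,

$$
|H_{\mathcal S'}-H_{\mathcal S}|\le m(bh/n+b/n^2)+b/n\le b/n.\qquad\blacksquare
$$

Write $\widetilde L_n=\|\boldsymbol\mu-\widetilde{\boldsymbol\mu}\|^2$ and $\delta_n=K_n^2\varrho_nn^{1/2}$. Let $|\cdot|_\infty$ be the supremum norm on $\boldsymbol\Omega_n\times[0,\tau]$.

**Lemma 2** *Assume C1–C3 with each $\mathcal B_k$ convex, and take any target in (3) or (4). For large $n$, each of*

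$$
|L_n-\mathbb EL_n|_\infty,\quad |R_n-\mathbb EL_n|_\infty,\quad |\mathrm{CV}_n-\mathbb E\,\mathrm{CV}_n|_\infty,\quad|\widetilde L_n-L_n|_\infty
$$

*has expectation at most $\delta_n$.*

**Proof** The second bound follows from the first by Jensen's inequality. Put $q=(\log n)^{1/2}$, so that $n^{1/q}=e^q$ and $e^{cq}=o(\varrho_n)$. Let $\mathbf f$ and $\mathbf g$ be any of the processes $\mathbf N,\boldsymbol\mu,\widehat{\boldsymbol\mu}_k,\widetilde{\boldsymbol\mu}_k$ with $k\in[K_n]$, and put $F=\mathbf f^\top\mathbf g$. Expanding $L_n$, $\mathrm{CV}_n$ and

$$
\widetilde L_n-L_n=(\widetilde{\boldsymbol\mu}+\widehat{\boldsymbol\mu}-2\boldsymbol\mu)^\top(\widetilde{\boldsymbol\mu}-\widehat{\boldsymbol\mu})
$$

in the weights produces $O(K_n^2)$ terms with bounded coefficients. It therefore suffices to show

$$
\mathbb E\sup_t|F-\mathbb EF|\le n^{1/2}e^{cq},\qquad
\mathbb E\sup_t|\mathbf f^\top(\widetilde{\boldsymbol\mu}_k-\widehat{\boldsymbol\mu}_k)|\le e^{cq}.\tag{7}
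$$

Each expression involves at most two candidate models. Draw one more independent observation $O_0$, and let $r$ be the largest norm of these models' predictor subvectors among $O_0,\dots,O_n$. Let $G$ be the event that every sample $[n]\setminus\{i,j\}$, with $i=j$ allowed, is regular for these models.

With $\mathbf w_i=(1,\mathbf z_i^\top)^\top$, conditions C1 and C3 give $\mathbb E\{Y_i(\tau)\mathbf w_i\mathbf w_i^\top\}\succeq2\kappa\mathbf I$. The matrices $Y_i(\tau)\mathbf w_i\mathbf w_i^\top$ have bounded dimension and sub-exponential entries. Bernstein's inequality for each entry, with a union bound, yields $\mathbb P(G^{\mathsf c})\le cn^2e^{-n/c}$.

By C1 and C2, $\mathbb Ee^{sr}\le4d(n+1)e^{d\sigma^2s^2/2}$ for $s\ge0$, and so $\|b\|_{2q}\le e^{cq}$. For large $n$, the Cauchy–Schwarz inequality now shows that

$$
U=b\{1+n^3I(G^{\mathsf c})\}\quad\text{satisfies}\quad\|U\|_q\le e^{cq}.
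$$

On $G$, Lemma 1 bounds all coordinates of $\mathbf f$ and $\mathbf g$ by $b$, and gives $|\widetilde\mu_{ik}-\widehat\mu_{ik}|\le b/n$. Replacing $O_j$ by $O_0$ changes the $j$th coordinates by at most $b$ and every other coordinate by at most $b/n$. This is because the old and new fits each add one observation to the same regular sample, either $[n]\setminus\{j\}$ or $[n]\setminus\{i,j\}$.

Off $G$, all old and new coordinates are at most $bn$, since $A_{\mathcal S}(\boldsymbol\beta,X_i)\ge e^{\boldsymbol\beta^\top\mathbf z_i}$ for $i\in\mathcal S$. In both cases, for all $t$,

$$
F\le nU,\qquad|F-F^{(j)}|\le U,\qquad|\mathbf f^\top(\widetilde{\boldsymbol\mu}_k-\widehat{\boldsymbol\mu}_k)|\le U.
$$

The last inequality proves the second half of (7). The middle one and (5) give $\|F(t)-\mathbb EF(t)\|_q\le n^{1/2}e^{cq}$, and the same bound for the left limit $F(t-)$.

The process $F$ is nonnegative, nondecreasing and right-continuous. Choose at most $n+2$ points $0=t_0<t_1<\cdots$, ending at $\tau$, such that

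$$
\mathbb EF(t_l-)-\mathbb EF(t_{l-1})\le\mathbb EF(\tau)/n\le e^{cq}.
$$

By monotonicity, $\sup_t|F-\mathbb EF|$ exceeds the largest deviation at the points $t_l$ and $t_l-$ by at most $e^{cq}$. That largest deviation has expectation at most $(2n+4)^{1/q}n^{1/2}e^{cq}$. Since $n^{1/q}=e^q$, the first half of (7) follows. ∎

**Proof of Theorem 1** At $\boldsymbol\omega=\mathbf 0\in\boldsymbol\Omega_n$, both $\widehat{\boldsymbol\mu}$ and $\boldsymbol\mu^0$ vanish. Whatever the target, C5 therefore gives

$$
\mathbb Ea_n\le\mathbb ER_n(\mathbf 0,\tau)=\mathbb E\|\boldsymbol\mu(\tau)\|^2
\le\int_0^\infty2\exp(-c_\ddagger n^{-1/2}K_n^{-2}s)\,\mathrm ds=\frac{2K_n^2n^{1/2}}{c_\ddagger}.
$$

By Markov's inequality, $a_n\le4K_n^2n^{1/2}/c_\ddagger$ with probability at least $1/2$. On that event the quantity in C6(ii) is at least $c_\ddagger(\log n)^{1/2}/4$, so it cannot tend to zero in probability. Thus C5 and C6 are incompatible, and all three implications hold. ∎

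**Proof of Theorem 2** (a) Condition on $(X_i,\mathbf Z_i)$ and the other observations. Then $\mu_i(t)-\widetilde\mu_i(t)$ is fixed, and $N_i(t)-\mu_i(t)$ has mean zero by (4). Hence

$$
\mathbb E\,\mathrm{CV}_n=v_n+\mathbb E\widetilde L_n.
$$

By Lemma 2 and the triangle inequality,

$$
\xi_n=|\mathrm{CV}_n-v_n-L_n|_\infty+|L_n-R_n|_\infty
$$

has expectation at most $5\delta_n$. Condition C6(ii) then gives $\xi_n/a_n\to0$ in probability.

Each $\Phi_J$ is $(1+\tau)$-Lipschitz in the supremum norm. The definition of $\widehat{\boldsymbol\omega}_J$ therefore implies

$$
\Phi_J\{L_n(\widehat{\boldsymbol\omega}_J,\cdot)+v_n\}\le\inf_{\boldsymbol\omega}\Phi_J\{L_n(\boldsymbol\omega,\cdot)+v_n\}+2(1+\tau)\xi_n.
$$

For the linear functionals $\Phi_{\mathrm E}$ and $\Phi_{\mathrm I}$, the term $v_n$ cancels. With or without $v_n$, the infimum is at least $\min(1,\tau-c_0)(a_n-\xi_n)$. Dividing by the infimum proves all three assertions.

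(b) Fix $\boldsymbol\omega$ and $t\ge c_0$, and condition on $\mathbf Z_i$ and the other observations. As a function of $X_i$, the fit $\widetilde\mu_i(t)$ equals its maximum on $\{X_i\ge\tau\}$. This event has conditional probability at least $\pi_0$. On it $\mu_i(t)=0$ almost surely, because $T$ has no atom at $\tau$. Hence $\mathbb E(\mu_i-\widetilde\mu_i)^2\ge\pi_0\mathbb E\widetilde\mu_i^2$, and

$$
\{\mathbb EN_1(c_0)\}^2\le\mathbb E\mu_i^2\le2\mathbb E(\mu_i-\widetilde\mu_i)^2+2\mathbb E\widetilde\mu_i^2\le\frac4{\pi_0}\mathbb E(\mu_i-\widetilde\mu_i)^2.
$$

Summing over $i$ and applying Lemma 2 gives

$$
a_n\ge n\pi_0\{\mathbb EN_1(c_0)\}^2/4-O_p(\delta_n).
$$

Since $K_n^2=O(n^{2\gamma})$ with $2\gamma<1/2$, and $\varrho_n=n^{o(1)}$, both parts of C6 follow. ∎

**Proof of Theorem 3** Let $\mathbf Z=(V,W)^\top$ consist of independent uniform signs. Further independent signs may be appended to make $p_n$ as large as desired. Let $T$ have constant hazard $\theta=1+W/2$, and let $C=\tau$, a small constant chosen below. The single candidate model uses $V$, with $\mathcal B_1=[-1,1]$.

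The time $T$ is independent of $V$. So $(X,\Delta,V)$ follows a Cox model with coefficient zero and cumulative baseline hazard

$$
\Lambda_0(t)=-\log\mathbb Ee^{-\theta t}=t+O(t^2).
$$

The information at $\beta$ is $\mathbb P(T\le\tau)/\cosh^2\beta$, and C1–C4 hold.

In a correctly specified Cox model with bounded covariates, positive information and $\mathbb P(X\ge\tau)>0$, the coefficient estimate is consistent and the Breslow estimate is uniformly consistent on $[0,\tau]$ (Andersen and Gill, 1982). Hence $\widehat\mu_{i1}(t)-\Lambda_0(t\wedge X_i)\to0$ in probability, uniformly in $i$ and $t$. The same holds for $\widetilde\mu_{i1}$, by Lemma 1 on the event $G$ above.

Write $\psi(t)=\Lambda_0(t\wedge X_1)$. The law of large numbers is uniform for bounded monotone processes, by the same grid argument as in Lemma 2. Therefore, in probability and uniformly in $(\omega,t)$,

$$
n^{-1}\mathrm{CV}_n\to\mathbb E\{N_1(t)-\omega\psi(t)\}^2,\qquad
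n^{-1}L_n\to\bar L(\omega,t)=\mathbb E\{\mu_1(t)-\omega\psi(t)\}^2.
$$

Since $\psi(t)^2=2\int_0^tY_1\Lambda_0\,\mathrm d\Lambda_0$, we have

$$
\mathbb E\psi(t)^2=2\int_0^t\Lambda_0e^{-\Lambda_0}\,\mathrm d\Lambda_0=2\,\mathbb E\{N_1(t)\psi(t)\}.
$$

The limit of $n^{-1}\mathrm{CV}_n$ thus equals

$$
\mathbb E\{N_1(t)-\psi(t)/2\}^2+(\omega-1/2)^2\,\mathbb E\psi(t)^2.
$$

Both expectations are continuous in $t$, vanish at $t=0$, and are positive for $t>0$. Each $\Phi_J$ of this limit is therefore continuous in $\omega$ and uniquely minimized at $1/2$. It follows that $\widehat\omega_J\to1/2$ in probability.

Now take either target in (3). On $\{T>t\}$ we have $\mu_1(t)=\theta t+O(t^2)$ and $\psi(t)=t+O(t^2)$. On the complement, which has probability $O(t)$, both are $O(t)$. Thus

$$
\bar L(\omega,t)=t^2\{(1-\omega)^2+1/4+O(t)\}
$$

uniformly in $\omega\in[0,1]$, with a remainder that does not depend on $\tau$. Choose $\tau$ so that the $O(t)$ term is at most $1/40$ in absolute value on $[0,\tau]$. Then

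$$
\bar L(\omega,t)\ge\tfrac9{40}t^2,\qquad \bar L(1/2,t)\ge\tfrac{19}{40}t^2,\qquad \bar L(1,t)\le\tfrac{11}{40}t^2.
$$

The first bound and Lemma 2 give $a_n\ge nc_0^2/5$ with probability tending to one, so C6 holds. By the other two, the ratio in (2) is at least

$$
L_n^J(\widehat\omega_J)/L_n^J(1)\ge19/11-o_p(1),
$$

and $19/11>3/2$. ∎
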